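# Universal Replication for Straggler Mitigation with Overlapping Batches of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best level of task replication in a master-worker system depends on the workers' service time distribution. We ask how well one fixed assignment can serve many distributions at once. There are $N$ tasks and $N$ workers with i.i.d. speeds. Each worker reports once, after a time proportional to the size of its batch.

For $K\le N/2$ and $K\to\infty$, we construct an assignment of overlapping batches whose compute time, for every distribution, is stochastically at most $(1+o(1))\frac{N}{N-K}\ln K$ times that of any assignment with batch sizes at most $K$. This factor is asymptotically optimal, even for the average compute time. With nested batches, $\ln K$ becomes $\log_2K$. With non-overlapping or equal-size batches, the factor is at least $K$.

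When only the parameters of the distribution are unknown, we compare with all assignments. The least achievable factor in average compute time is $(e+o(1))\ln\ln N$ for shifted-exponential distributions, $(1/e+o(1))\ln\ln N$ for Pareto distributions with finite mean, and $(e+1/e+o(1))\ln\ln N$ for the two families together.

## I. Introduction

A job that is split among many workers is held up by the slowest of them, the stragglers [2]. Replicating tasks lets the master ignore some workers, but it also makes every batch longer. The amount of replication therefore has to be chosen with care.

Behrouzi-Far and Soljanin [1] studied this choice for batches of a common size. They argued for balanced non-overlapping batches over overlapping schemes such as the cyclic one of [3], and they optimized the batch size for shifted-exponential and Pareto service times. The optimum ranges from full diversity to full parallelism as the distribution changes. Related optimizations for coded systems appear in [4], [5]. These works take the distribution as given. Yet the Google traces examined in [1] contain both exponential-tail and heavy-tail jobs, with different optimum redundancy levels.

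A master can react to an unfamiliar job by launching replicas later [6] or by collecting partial results [7], [8]. We keep the model of [1], which allows neither, and ask: *is there one assignment that is nearly optimal whatever the distribution turns out to be?* To our knowledge, this question has not been studied in this model.

The closest idea that we know is the universal restart schedule of Luby, Sinclair and Zuckerman [9], which loses a logarithmic factor by spending equal effort on all time scales. Harmonic allocations also appear in broadcasting [10]. We borrow this idea of hedging across scales. The difficulty here is that a job ends when randomly chosen batches cover all tasks, and the batches may have arbitrary sizes and overlaps. Our contributions are the following.

First, we give two bounds on the compute time of an arbitrary assignment. One extends the iterated Hölder argument of Finner [11] to unequal batch sizes. The other adapts the second moment method for covering a circle by random arcs [12], [13].

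Second, we treat arbitrary distributions. Against assignments with batch sizes at most $K\le N/2$, the least achievable loss is $(1+o(1))\frac{N}{N-K}\ln K$ as $K\to\infty$. Every fixed scheme with equal batch sizes, including those of [1], loses a factor of at least $K$. So does every non-overlapping scheme.

Third, for the two families in [1], we show that the least achievable loss has order $\ln\ln N$, and we find the leading constants. The shifted-exponential constant also holds for the whole class of distributions with increasing failure rate on average.

Finally, we show that the losses for the two families add. The workers that protect against one family are asymptotically of no use against the other.

Sec. II describes the model, and Sec. III states the two bounds. Sec. IV treats arbitrary distributions, and Sec. V treats the parametric families. Sec. VI concludes. The proofs are in the Appendix.

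## II. System Model

### A. System Architecture and Task Batching Schemes

A job consists of tasks $1,\dots,N$, and there are $N$ workers. An *assignment* $A=(A_1,\dots,A_N)$ gives worker $i$ a batch $A_i$ of $k_i=|A_i|$ tasks. It is deterministic and fixed in advance. Workers may be idle, but every task must have at least one host.

An assignment is

- *non-overlapping* if any two batches are equal or disjoint;
- *nested* if any two batches are disjoint or one contains the other;
- *flat* if it is non-overlapping or all its nonempty batches have the same size.

The schemes compared in [1] are flat.

Our constructions are built from layers. A *layer of length* $\ell$ cuts $1,\dots,N$ into consecutive intervals of $\ell$ tasks, the last possibly shorter, and gives each interval to its own worker. It uses $\lceil N/\ell\rceil$ workers.

The *share* of task $j$ is $m_j=\sum_{i:j\in A_i}1/k_i$. The shares add up to the number of non-idle workers. Hence, for every $\delta>0$,

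$$\#\{j: m_j\le 1+\delta\}\ \ge\ \frac{\delta N}{1+\delta}. \tag{1}$$

### B. Service Time Model

We use the server dependent scaling of [1]. Worker $i$ reports its whole batch at time $k_i\tau_i$, where the $\tau_i>0$ are i.i.d. with distribution $F$. The job compute time is

$$T(A,F)=\max_j\ \min_{i:j\in A_i}k_i\tau_i .$$

For example, if $N=4$, $A_1=\{1,2\}$, $A_2=\{3,4\}$ and $A_3=A_4=\{1,2,3,4\}$, then $T=\min\{2\max(\tau_1,\tau_2),\,4\min(\tau_3,\tau_4)\}$.

Let $\Lambda(x)=-\ln\Pr\{\tau>x\}$. We consider four classes of distributions.

1. $\mathrm{All}$: all distributions on $(0,\infty)$ with finite mean.
2. $\mathrm{SExp}$: $\Lambda(x)=\mu(x-\Delta)^+$, with $\mu>0$ and $\Delta\ge0$.
3. $\mathrm{IFRA}$ (increasing failure rate on average): $\Lambda(x)/x$ is nondecreasing. This class contains $\mathrm{SExp}$.
4. $\mathrm{Pareto}$: $\Lambda(x)=\alpha\ln^+(x/\sigma)$, with $\alpha>1$ and $\sigma>0$.

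### C. Performance Metric

Let $\mathrm{OPT}_K(F)$ be the least average compute time over all assignments whose batch sizes are at most $K$. The *loss* of $A$ on a class $\mathcal F$ is

$$\rho_K(A;\mathcal F)=\sup_{F\in\mathcal F}\frac{\mathbb E[T(A,F)]}{\mathrm{OPT}_K(F)} .$$

The bound $K$ applies only to the benchmark, and $A$ may use batches of any size. We omit the subscript when $K=N$. Throughout, $\lambda=\ln N$ and $H_n=\sum_{s\le n}1/s$.

## III. Compute Time with Arbitrary Batches

Fix an assignment and a time $t$. Worker $i$ is unfinished at time $t$ with probability $e^{-h_i}$, where $h_i=\Lambda(t/k_i)$. Define the decreasing function

$$G(u)=-\ln(1-e^{-u}),\qquad u>0 .$$

**Lemma 1.** *Let $S$ be a nonempty set of tasks, let $a>0$, and let $x_i\in(0,1]$ satisfy $|A_i\cap S|\le x_i|S|$. If*

$$\sum_{i:j\in A_i}\frac{h_i}{G(ax_i)}\le1\qquad\text{for every } j\in S,$$

*then $\Pr\{T\le t\}\le e^{-a}$.*

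The bound is attained by $B$ balanced non-overlapping batches, with $S$ the set of all tasks and $x_i=1/B$. Taking $S$ to be the set in (1) gives a condition that does not involve the assignment.

**Corollary 1.** *Let $a,\delta>0$ and $x(k)=\min\{1,\frac{(1+\delta)k}{\delta N}\}$. Suppose that*

$$(1+\delta)\,k\Lambda(t/k)\le G(a\,x(k))\qquad\text{for }k=1,\dots,K .$$

*Then $\Pr\{T\le t\}\le e^{-a}$ for every assignment with batch sizes at most $K$.*

The second bound tells us which batch sizes a fast assignment must use. Put

$$\Phi_j(k)=\sum_{i:\ j\in A_i,\ k_i\ge k}h_i,\qquad Z_j=\sum_{k=1}^N\bigl(e^{\Phi_j(k)}-1\bigr).$$

**Lemma 2.** *Let $0<\varepsilon\le1$ and $t\ge(1+\varepsilon)\mathbb E[T]$. For every $z\ge0$, at most $2z/\varepsilon$ tasks satisfy $Z_j\le z$.*

## IV. Compute Time with an Unknown Distribution

We use about $K$ layers, with lengths close to $c,2c,3c,\dots$. Each task then has about $k$ hosts with batch size at most $ck$, for all $k\le K$ at once. These hosts imitate redundancy level $k$, slowed down by the factor $c$. The layers use about $NH_K/c+K$ workers, which determines $c$.

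In this section, $o(1)$ refers to $K\to\infty$, uniformly in $N\ge2K$.

**Theorem 1.** *For large $K$ and $N\ge 2K$, there are an assignment $A^*$ and a number $C=(1+o(1))\frac{N}{N-K}\ln K$ such that*

$$\Pr\{T(A^*,F)\le Ct\}\ \ge\ \Pr\{T(A,F)\le t\}$$

*for every distribution $F$ on $(0,\infty)$, every $t>0$, and every assignment $A$ with batch sizes at most $K$. The same holds for a nested $A^*$ with $\log_2K$ in place of $\ln K$.*

One assignment thus controls the average and every percentile of the compute time. The next theorem shows that neither constant can be improved, even for the average alone.

**Theorem 2.** *For $K\to\infty$ and $N\ge2K$, the minimum of $\rho_K(A;\mathrm{All})$ is*

- *$(1+o(1))\frac{N}{N-K}\ln K$ over all assignments,*
- *$(1+o(1))\frac{N}{N-K}\log_2K$ over nested assignments,*
- *at least $K$ over flat assignments.*

The lower bounds use only distributions with at most two values. They show that an asymptotically optimal assignment must contain batches that intersect without either containing the other.

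For even $N$, the choice $K=N/2$ covers every point of the diversity-parallelism spectrum of [1] except full diversity. That exception is necessary. For $K=N$, step 1 of Appendix D shows that only full diversity has finite loss, and it loses a factor $N$ when service times are deterministic.

Our benchmark can be much faster than the whole spectrum. Let $\tau=N^2$ with probability $q=N^{-1/N}$, and $\tau=1$ otherwise. If all nonempty batches have size $k$, some task has at most $k$ hosts, so $\mathbb E[T]\ge N^2kq^k\ge N^2/2$. Now use one layer of length $\lceil\lambda\rceil$ and give the entire job to all other workers. Those workers are all slow with probability $O(1/N)$, so $\mathbb E[T]=O(N\ln N)$.

## V. Optimum Redundancy with Unknown Parameters

We now let the benchmark use any assignment of the $N$ workers. In Theorems 3 and 4, $\varepsilon>0$ and $\beta\in(0,1]$ are fixed, and $N$ is sufficiently large in terms of them.

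### A. Shifted-Exponential Distribution

With $B$ balanced batches, the average compute time is $N\Delta/B+H_B/\mu$ [1]. It is therefore enough to overestimate the best value of $\ln B$ by a constant factor. We divide the workers into about $\ln\ln N$ groups, in which $\ln B$ takes the values $\lambda,\lambda/e,\lambda/e^2,\dots$, approximately.

**Theorem 3.**

1. *Some assignment that uses at most $\beta N$ workers has $\rho(A;\mathrm{IFRA})\le(1+\varepsilon)\frac e\beta\ln\ln N$.*
2. *If $\rho=\rho(A;\mathrm{SExp})\le10\ln\ln N$, then at least $(1-\varepsilon)\frac{e\ln\ln N}{\rho}N$ workers have batch size at least $\sqrt N$.*

### B. Pareto Distribution

Here the relevant redundancy levels lie between $1$ and about $\ln N$. We use layers of lengths $c,2c,3c,\dots$ over this range. Workers with short batches help with every heavier tail as well, which improves the constant from $1$ to $1/e$.

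**Theorem 4.**

1. *Some assignment that uses at most $\beta N$ workers has $\rho(A;\mathrm{Pareto})\le(1+\varepsilon)\frac1{e\beta}\ln\ln N$.*
2. *If $\rho=\rho(A;\mathrm{Pareto})\le10\ln\ln N$, then at least $(1-\varepsilon)\frac{\ln\ln N}{e\rho}N$ workers have nonempty batches of size less than $\sqrt N$.*

### C. Both Distributions

The second parts of Theorems 3 and 4 count disjoint sets of workers. Conversely, the two constructions can be run side by side, with the workers divided in the ratio $e:1/e$. This gives the following.

**Corollary 2.** *As $N\to\infty$, $\min_A\rho(A;\mathcal F)=(\gamma+o(1))\ln\ln N$, where*

- *$\gamma=e$ for $\mathcal F=\mathrm{SExp}$ and for $\mathcal F=\mathrm{IFRA}$,*
- *$\gamma=1/e$ for $\mathcal F=\mathrm{Pareto}$,*
- *$\gamma=e+1/e$ for $\mathcal F=\mathrm{SExp}\cup\mathrm{Pareto}$ and for $\mathcal F=\mathrm{IFRA}\cup\mathrm{Pareto}$.*

The loss of a flat assignment is exponentially larger.

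**Theorem 5.** *As $N\to\infty$, every flat assignment satisfies*

$$\rho(A;\mathrm{SExp})\ge(1-o(1))\ln N,\qquad \rho(A;\mathrm{Pareto})\ge\frac{\ln N}{10\ln\ln N}.$$

## VI. Conclusion

We determined, to leading order, how much a fixed replication scheme must lose when it cannot be tuned to the service time distribution. The loss is logarithmic for arbitrary distributions, against batch sizes up to $N/2$. It is doubly logarithmic for shifted-exponential and Pareto distributions, against all assignments. In each case, both overlap and unequal batch sizes are necessary.

The results are asymptotic and the error terms decay slowly, so we make no numerical claim for small clusters. Good designs for moderate $N$, and extensions to coded batches and correlated workers, are not addressed here.

## Appendix

In Appendices D to G, $\varepsilon\in(0,1/10)$ is fixed unless stated otherwise, and $K$ or $N$ is sufficiently large. Constants in $O(\varepsilon)$ are absolute, so the stated results follow by decreasing $\varepsilon$.

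### A. Proof of Lemma 1

Discard the workers whose batches miss $S$, and order the others so that $x_1\le x_2\le\dots\le x_n$. Their $h_i$ are finite by hypothesis. Set $G(\infty)=0$.

For $j\in S$, define $w_j(0)=\infty$. If $j\notin A_i$, let $w_j(i)=w_j(i-1)$. If $j\in A_i$, define $w_j(i)\in(0,\infty]$ by

$$G(x_iw_j(i))=G(x_iw_j(i-1))+h_i . \tag{2}$$

*Step 1: a product bound.* Let $P_i(U)$ be the probability that workers $1,\dots,i$ complete every task of $U\subseteq S$ by time $t$. We claim that

$$P_i(U)\le\exp\Bigl(-\frac1{|S|}\sum_{j\in U}w_j(i)\Bigr). \tag{3}$$

This is clear for $i=0$. For the inductive step, put $q=e^{-h_i}$, $\theta=1/(x_i|S|)$ and $y_j=e^{-x_iw_j(i-1)}$. Conditioning on worker $i$ gives

$$
\begin{aligned}
P_i(U)&=(1-q)P_{i-1}(U\setminus A_i)+qP_{i-1}(U)\\
&\le \exp\Bigl(-\frac1{|S|}\sum_{j\in U\setminus A_i}w_j(i)\Bigr)\Bigl(1-q+q\prod_{j\in U\cap A_i}y_j^{\theta}\Bigr).
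\end{aligned}
$$

We have $\theta|U\cap A_i|\le1$. Hölder's inequality on a two-point probability space therefore bounds the last factor by $\prod_{j\in U\cap A_i}(1-q+qy_j)^\theta$. By (2), $1-q+qy_j=e^{-x_iw_j(i)}$. This proves (3).

*Step 2: a monotonicity property.* The function $g(y)=-\ln(1-y)/y$ is increasing on $(0,1)$, and

$$-\frac{uG'(u)}{G(u)}=\frac{g(1-e^{-u})}{g(e^{-u})}.$$

The right side increases with $u$. Differentiating in $\ln x$ then shows that, for $w\ge a$, the ratio $G(xw)/G(xa)$ is nonincreasing in $x$.

*Step 3: the weights stay above $a$.* Fix $j$, and let $s_i$ be the sum of $h_l/G(ax_l)$ over the hosts $l\le i$ of $j$. By hypothesis, $s_i\le1$. We show by induction that

$$G(x_iw_j(i))\le s_i\,G(x_ia).$$

The case $i=1$ follows from the definitions. If the inequality holds for $i$, then $w_j(i)\ge a$. Step 2 gives $G(x_{i+1}w_j(i))\le s_iG(x_{i+1}a)$, and the definition of $w_j(i+1)$ gives the case $i+1$.

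Thus $w_j(n)\ge a$ for all $j\in S$. By (3), $\Pr\{T\le t\}\le P_n(S)\le e^{-a}$. ∎

### B. Proof of Lemma 2

Let $S=\{j:Z_j\le z\}$, and assume that $S$ is nonempty. Let $I_j$ indicate that task $j$ is incomplete at time $t$, and put

$$W=\frac1{|S|}\sum_{j\in S}e^{\Phi_j(1)}I_j .$$

Then $\mathbb E[W]=1$ and

$$\operatorname{Var}W=\frac1{|S|^2}\sum_{j,j'\in S}\Bigl[\exp\Bigl(\sum_{i:\,j,j'\in A_i}h_i\Bigr)-1\Bigr].$$

Fix $j$. Number its hosts $1,2,\dots$ in nonincreasing order of batch size, and let $s_i=h_1+\dots+h_i$, with $s_0=0$. By telescoping, the bracket is at most the sum of $e^{s_i}-e^{s_{i-1}}$ over those hosts that also hold $j'$. Its sum over $j'$ is therefore at most

$$\sum_ik_i\,(e^{s_i}-e^{s_{i-1}})=\sum_{k=1}^N\bigl(e^{\Phi_j(k)}-1\bigr)=Z_j .$$

Hence $\operatorname{Var}W\le z/|S|$. The inequalities of Markov and Chebyshev give

$$\varepsilon/2\le\Pr\{T\le t\}\le\Pr\{W=0\}\le z/|S|. \qquad∎$$

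### C. Proof of Theorem 1

*Construction.* Let

$$d=\Bigl\lfloor\Bigl(\frac{\ln K}{16}\Bigr)^{1/3}\Bigr\rfloor,\qquad M=K+2\lfloor K/d\rfloor,\qquad c=\frac{N(1+H_M)}{N-M-1},$$

and let $C=(1+1/d)(1+2/d)c$. Then $c\ge16d^3$, and $C$ has the stated asymptotics.

For $s=0,\dots,M$, write $\bar s=\max(s,1)$. Let $g_s$ be the largest power of two not exceeding $c\bar s/d$. Let $\ell_s$ be the least multiple of $g_s$ that is at least $c\bar s$. The assignment $A^*$ has one layer of length $\ell_s$ for each $s$. It uses at most $N(1+H_M)/c+M+1=N$ workers. Moreover,

$$\ell_s\le(1+1/d)\,c\bar s,\qquad g_s>\frac{c\bar s}{2d},\qquad g_s\mid\ell_{s'}\ \text{ for } s'\ge s. \tag{4}$$

For the nested version, take instead

$$c=\Bigl\lceil \frac{N(2+\log_2M)}{N-M-1}\Bigr\rceil,\qquad \ell_s=g_s=c\,2^{\lfloor\log_2\bar s\rfloor}.$$

Since $\sum_{s=0}^M2^{-\lfloor\log_2\bar s\rfloor}\le2+\log_2M$, this also uses at most $N$ workers. Both (4) and $c\ge16d^3$ still hold. The rest of the proof applies to both versions.

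*Comparison.* Let $x(k)=\min\{1,(d+1)k/N\}$ and $\pi=\Pr\{T(A^*,F)\le Ct\}$. Fix $k\le K$, put $b=\lfloor k/d\rfloor$, and keep only the layers $b,\dots,k+2b$.

There are more than $(1+1/d)k$ such layers, each of length at most $Ck$. A worker in one of them finishes by time $Ct$ whenever its $\tau$ is at most $t/k$.

Cut the tasks into consecutive cells of length $g_b$. By (4), all tasks of a cell have the same hosts in the retained layers. Since $\bar b\ge k/(2d)$,

$$g_b>\frac{ck}{4d^2}\ge2(d+1)k .$$

The number of cells is either $1$ or at most $2N/g_b$. In both cases it is at most $1/x(k)$.

Harris' inequality [14] states that increasing events of independent indicators are positively correlated. Applied to the completion of the cells, it gives

$$\pi\ge\bigl(1-e^{-(1+1/d)k\Lambda(t/k)}\bigr)^{1/x(k)} .$$

If $\pi=1$, there is nothing to prove. Otherwise, take any $a>0$ with $\pi\le e^{-a}$. The last inequality rearranges to

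$$(1+1/d)\,k\Lambda(t/k)\le G(a\,x(k))\qquad\text{for all } k\le K.$$

Corollary 1 with $\delta=1/d$ gives $\Pr\{T(A,F)\le t\}\le e^{-a}$. Let $e^{-a}$ decrease to $\pi$. ∎

### D. Proof of Theorem 2

Theorem 1 gives the upper bounds. For the lower bounds, let $\rho=\rho_K(A;\mathrm{All})<\infty$. Taking $\tau\equiv1$ shows that $\rho\ge1$.

*Step 1: every task has at least $K$ hosts.* This step holds for all $K\le N$. Let $\tau=q^{-K}$ with probability $q$, and $\tau=1$ otherwise. The assignment of all $N$ cyclic intervals of length $K$ has average compute time at most $K+KN$. If some task has fewer than $K$ hosts in $A$, then $\mathbb E[T(A,F)]\ge1/q$. Letting $q\to0$ contradicts $\rho<\infty$.

*Step 2: flat assignments.* By step 1, the largest batch has some size $k\ge K$. In a flat assignment, the tasks of that batch occur only in batches of size $k$. Taking $\tau\equiv1$ gives $\rho\ge k\ge K$.

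*Step 3: most tasks need hosts at every scale.* For the remaining claims we may assume $\rho\le4\ln K$. Let $r_0=\lceil1/\varepsilon\rceil$ and $r_1=\lfloor K^{1-\varepsilon}\rfloor$. For an integer $r\in[r_0,r_1]$, put $y=\ln(N/r)\ge\varepsilon\ln K$. Let $\tau=r\ln^2K$ with probability $e^{-(1+\varepsilon)y/r}$, and $\tau=1$ otherwise.

Consider $r$ layers of length $\lceil(1+\varepsilon)r\rceil$ together with one layer of length $\lceil4/\varepsilon\rceil$. They use at most $N/(1+\varepsilon)+r+\varepsilon N/4+1\le N$ workers, and their batch sizes are at most $K$. The probability that some batch of the first $r$ layers has only slow hosts is at most $2e^{-\varepsilon y}\le2K^{-\varepsilon^2}$. Hence

$$\mathrm{OPT}_K\le(1+2\varepsilon)r+2K^{-\varepsilon^2}\lceil4/\varepsilon\rceil r\ln^2K\le(1+3\varepsilon)r .$$

Put $D=(1+\varepsilon)(1+3\varepsilon)\rho$, so that Lemma 2 applies to $A$ at $t=Dr$. Since $D<\ln^2K$, we have $h_i=(1+\varepsilon)y/r$ if $k_i\le Dr$, and $h_i=0$ otherwise.

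Let $n_j(u)$ be the number of hosts of $j$ with batch size at most $u$. If $n_j(Dr)\le(1-2\varepsilon)r$, then

$$Z_j\le Dr\,e^{(1-\varepsilon)y}\le DNK^{-\varepsilon^2}.$$

By Lemma 2, at most $2DNK^{-\varepsilon^2}/\varepsilon$ tasks have this property.

Apply this to the $O(\varepsilon^{-1}\ln K)$ values of $r\le r_1$ obtained from $r_0$ by iterating $r\mapsto\lceil(1+\varepsilon)r\rceil$. Consecutive values have ratio at most $1+2\varepsilon$. Writing $u_0=Dr_0$ and $u_1=Dr_1$, we find that all but $o(N)$ tasks satisfy

$$n_j(u)\ge(1-4\varepsilon)\,u/D\qquad\text{for all }u\in[u_0,u_1]. \tag{5}$$

Call these tasks good and the others bad.

*Step 4: arbitrary assignments.* We have $m_j=\int_0^\infty n_j(u)u^{-2}\,du$ and $\sum_jm_j\le N$. By step 1, $n_j(u)\ge K$ for $u\ge N$. Since $u_1\le N$,

$$\sum_j\int_0^{u_1}\frac{n_j(u)}{u^2}\,du\le N-K. \tag{6}$$

By (5), the left side is at least $(1-o(1))(1-4\varepsilon)N\ln(r_1/r_0)/D$. Thus $\rho\ge(1-O(\varepsilon))\frac N{N-K}\ln K$.

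*Step 5: nested assignments.* The distinct batches containing a task form a chain. For a good task $j$, let $b_0<\dots<b_m$ be their sizes, from the largest one not exceeding $u_0$ to the largest one not exceeding $u_1$. The first exists by (5). Put $b_{m+1}=u_1$.

The function $n_j$ is constant on $[b_s,b_{s+1})$, and by (5) its value there is at least $(1-4\varepsilon)b_{s+1}/D$. With $f(p)=1/p-1+\log_2p$, this gives

$$\frac D{1-4\varepsilon}\int_0^{u_1}\frac{n_j(u)}{u^2}\,du\ \ge\ \sum_{s=0}^m\Bigl(\frac{b_{s+1}}{b_s}-1\Bigr)\ \ge\ \log_2\frac{u_1}{u_0}+\sum_{s=0}^m f\Bigl(\frac{b_s}{b_{s+1}}\Bigr). \tag{7}$$

The function $f$ is nonnegative and decreasing on $(0,1/2]$, and it lies in $[-1,0]$ on $[1/2,1]$. In particular, the term $s=m$ of the last sum is at least $-1$.

Sum the other terms over all good tasks, and group them by the batch $P$ of size $b_{s+1}$. Each good task of $P$ lies in a maximal proper sub-batch $Q$ and contributes $f(|Q|/|P|)$. The total for $P$ can be negative only if one such $Q$ has $p=|Q|/|P|>1/2$. In that case put

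$$\eta=-\frac{pf(p)}{1-p},\qquad\text{so that}\qquad 0\le\eta\le\frac1{\ln2}-1<1 .$$

The good tasks of $Q$ contribute at least $-\eta|P\setminus Q|$ in total. The quantity $pf(p)+(1-p)f(1-p)$ equals one minus the binary entropy of $p$, so it is nonnegative. Hence each good task of $P\setminus Q$ contributes at least $f(1-p)\ge\eta$. The total for $P$ is therefore at least minus the number of bad tasks in $P\setminus Q$.

A bad task is counted in this way at most $1+\log_2u_1$ times, because every smaller batch containing it has size less than $|P|/2$. The grouped terms thus sum to at least $-o(N\ln K)$. Now (6) and (7) give $\rho\ge(1-O(\varepsilon))\frac N{N-K}\log_2K$. ∎

### E. Proof of Theorem 3

*Part 1.* Let $J=\lceil\ln\lambda\rceil$ and $\kappa=(1+\varepsilon)(J+1)/\beta$. We use the following groups of workers.

- Group $0$ is one layer of length $\lceil\kappa\rceil$.
- For $1\le g\le J$, let $B_g=\lceil\exp(\lambda e^{-g})\rceil$ and $\ell_g=\lceil N/B_g\rceil$. Group $g$ consists of $\lceil\ell_g/\kappa\rceil$ layers of length $\ell_g$.
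- A last group of $\lceil N/\sqrt\kappa\rceil$ workers holds the entire job.

Group $0$ uses at most $N/\kappa+1$ workers, and group $g\ge1$ uses at most $N/\kappa+2B_g$. The total is at most $\beta N/(1+\varepsilon)+o(N)\le\beta N$.

Let $F\in\mathrm{IFRA}$ and $t=(1+\varepsilon)\mathrm{OPT}(F)$. An optimal assignment finishes by time $t$ with probability at least $\varepsilon/2$. The hypothesis of Corollary 1 must therefore fail for $\delta=\varepsilon$, $a=\ln(4/\varepsilon)$ and $K=N$. So some $k\le N$ satisfies

$$k\Lambda(t/k)\ge w:=\frac{G(a\,x(k))}{1+\varepsilon}.$$

Put $y=\ln(N/k)$. We have $w\ge G(a)/2$. Since $G(u)\ge\ln(1/u)$, we also have $(1+\varepsilon)w\ge y-\ln(2a/\varepsilon)$. Choose $y_0\ge2/\varepsilon$, depending only on $\varepsilon$, such that $y>y_0$ implies $w\ge y/(1+2\varepsilon)$.

Consider $r$ layers of a common length $\ell$, each with at most $B$ batches. For $s\ge t\ell/k$, the IFRA property gives $r\Lambda(s/\ell)\ge rws/(\ell t)$. The time to complete one batch is thus stochastically at most the maximum of $t\ell/k$ and an exponential variable with mean $\ell t/(rw)$. Distinct batches have disjoint sets of hosts in these layers, so

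$$\frac{\mathbb E[T]}t\le\frac\ell k+\frac{\ell H_B}{rw}. \tag{8}$$

We apply (8) in three cases.

- If $y\le y_0$, the last group gives $\mathbb E[T]/t\le e^{y_0}+2\sqrt\kappa/G(a)=o(\kappa)$.
- If $y_0<y\le\lambda/e$, choose $g\in\{1,\dots,J\}$ with $\lambda e^{-g-1}<y\le\lambda e^{-g}$. Then $\ell_g\le k$ and $H_{B_g}\le ey+2$. Group $g$ gives $\mathbb E[T]/t\le1+(1+O(\varepsilon))e\kappa$.
- If $y>\lambda/e$, group $0$ gives $\mathbb E[T]/t\le(1+O(\varepsilon))\kappa\,(1/k+\lambda/y)$. The last factor is at most $N^{-1/3}+e$ when $y\le2\lambda/3$, and at most $5/2<e$ otherwise.

In all cases $\mathbb E[T]\le(1+O(\varepsilon))\,e\kappa\,\mathrm{OPT}(F)$, uniformly in $F$.

*Part 2.* For an integer $v\in[\ln\lambda,\lambda/3]$, take $\mu=1$ and $\Delta=e^{(1+\varepsilon)v}/N$. Let $B=\lceil e^{(1+\varepsilon)v}\rceil\le\sqrt N+1$. Using $\lfloor N/B\rfloor$ layers of length $\lceil N/B\rceil$ shows that

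$$\mathrm{OPT}\le2+(1+o(1))H_B\le(1+2\varepsilon)v .$$

Put $D=(1+\varepsilon)(1+2\varepsilon)\rho=O(\ln\lambda)$, so that Lemma 2 applies to $A$ at $t=Dv$. We have $h_i=(t/k_i-\Delta)^+\le Dv/k_i$. Moreover, $h_i=0$ unless $k_i<t/\Delta\le Ne^{-v}$.

Let $\nu_j(v,y]$ be the sum of $1/k_i$ over the hosts of $j$ with $v<\ln(N/k_i)\le y$. Suppose that

$$Dv\,\nu_j(v,y]\le(1-\varepsilon)y\qquad\text{for all }y>v . \tag{9}$$

Then

$$Z_j\le\sum_{k<Ne^{-v}}(N/k)^{1-\varepsilon}\le Ne^{-\varepsilon v}/\varepsilon .$$

By Lemma 2, (9) holds for at most $2Ne^{-\varepsilon v}/\varepsilon^2$ tasks. The sum of these bounds over $v\ge\ln\lambda$ is $o(N)$. Discard all such tasks, and also the $o(N)$ tasks with $m_j>\ln\lambda$.

Fix a remaining task $j$, and start from $v_0=\lceil\ln\lambda\rceil$. As long as $v_n\le\lambda/\ln^3\lambda$, choose $y>v_n$ violating (9) for $v=v_n$, and put $v_{n+1}=\lceil y\rceil\le(1+\varepsilon)y$. Since $x\ge e\ln x$ for all $x>0$,

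$$\nu_j(v_n,v_{n+1}]\ \ge\ \frac{1-2\varepsilon}D\cdot\frac{v_{n+1}}{v_n}\ \ge\ \frac{(1-2\varepsilon)e}D\,\ln\frac{v_{n+1}}{v_n}.$$

The first inequality and $m_j\le\ln\lambda$ give $v_{n+1}=O(v_n\ln^2\lambda)$. The sequence therefore stops between $\lambda/\ln^3\lambda$ and $\lambda/2$. Summing over $n$ gives

$$\nu_j(0,\lambda/2]\ge(1-O(\varepsilon))\,\frac{e\ln\lambda}{\rho}.$$

Finally, $\sum_j\nu_j(0,\lambda/2]$ is at most the number of workers with $k_i\ge\sqrt N$. ∎

### F. Proof of Theorem 4

By scaling, take $\sigma=1$. Write $u=\lambda/\alpha\in(0,\lambda)$.

*The benchmark.* Suppose that an assignment contains at least $u$ layers of length $\ell$. For $x\ge1$, a union bound gives $\Pr\{T>e\ell x\}\le N(ex)^{-\lambda}=x^{-\lambda}$. Hence

$$\mathbb E[T]\le\frac{e\ell\lambda}{\lambda-1}. \tag{10}$$

Taking $r=\lceil u\rceil$ layers of length $\lceil(1+\varepsilon)r\rceil$, which use at most $N$ workers, we obtain

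$$\mathrm{OPT}\le(1+3\varepsilon)eu\qquad\text{for }u\ge3/\varepsilon . \tag{11}$$

In the other direction, for all $u$,

$$\mathrm{OPT}\ge\max\{1,(1-3\varepsilon)eu\}. \tag{12}$$

The bound $1$ is clear. If the other bound failed, Lemma 2 would apply to an optimal assignment at $t=(1-2\varepsilon)eu$. We have $k\ln^+(t/k)\le t/e$, and $h_i=0$ for $k_i\ge t$. Every task with $m_j\le1+\varepsilon$ would then have $\Phi_j(1)\le(1-\varepsilon)\lambda$ and $Z_j\le e\lambda N^{1-\varepsilon}$. Lemma 2 allows only $o(N)$ such tasks, contradicting (1).

*Part 1.* Choose an integer $u_0$, depending only on $\varepsilon$, such that for $u>u_0$ the number $m=\lceil(1+\varepsilon)u\rceil$ satisfies

$$m-1-\ln m\ge u\qquad\text{and}\qquad m\le(1+2\varepsilon)u.$$

Let $c=\lceil(1+\varepsilon)(\ln\lambda)/\beta\rceil$. Use one layer of each length $cs$, for $1\le s\le\lceil2\lambda\rceil$, and $u_0$ further layers of length $\lceil\sqrt c\rceil$. This takes at most $\beta N/(1+\varepsilon)+o(N)\le\beta N$ workers.

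If $u\le u_0$, then (10) gives $\mathbb E[T]=O(\sqrt c)=o(c)$, while $\mathrm{OPT}\ge1$.

If $u>u_0$, use the layers of lengths $c,\dots,cm$. From $m!\le e\,m^{m+1}e^{-m}$ we get, for $x\ge1$,

$$\alpha\sum_{s=1}^m\ln\frac{mx}s\ \ge\ \alpha(m-1-\ln m)+\alpha m\ln x\ \ge\ \lambda+\lambda\ln x .$$

A union bound over the tasks gives $\Pr\{T>cmx\}\le x^{-\lambda}$. By (12),

$$\mathbb E[T]\le \frac{cm\lambda}{\lambda-1}\le(1+O(\varepsilon))\,\frac ce\,\mathrm{OPT}.$$

*Part 2.* Put $D=(1+\varepsilon)(1+3\varepsilon)e\rho$. By (11), Lemma 2 applies to $A$ at $t=Du$, for each $u\in[3/\varepsilon,\lambda)$.

A task with $\sum_{i:j\in A_i}\ln^+(t/k_i)\le(1-\varepsilon)u$ has $Z_j\le D\lambda N^{1-\varepsilon}$. There are thus $o(N)$ such tasks, uniformly in $u$. Summing over all tasks gives

$$\sum_{i:k_i>0}k_i\ln^+\frac t{k_i}\ \ge\ (1-2\varepsilon)\frac{Nt}D\qquad\text{for }\ \frac{3D}\varepsilon\le t<D\lambda .$$

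Divide by $t^2$ and integrate over this range. Since $\int_0^\infty k\ln^+(t/k)\,t^{-2}dt=1$, each worker contributes at most $1$ to the left side. It contributes nothing unless $k_i<D\lambda<\sqrt N$. The right side becomes

$$(1-2\varepsilon)\frac ND\ln\frac{\varepsilon\lambda}3\ \ge\ (1-O(\varepsilon))\frac{N\ln\lambda}{e\rho}. \qquad∎$$

### G. Proof of Theorem 5

Let $k$ be the largest batch size of a flat assignment. Then $T\ge k\min_i\tau_i$, whereas $\mathrm{OPT}\le\mathbb E[\max_i\tau_i]$. Letting $\Delta\to\infty$ or $\alpha\to\infty$ shows that the loss on either family is at least $k$.

For $\mathrm{SExp}$, we may therefore assume $k\le\lambda$. Take $\Delta=0$ and $\mu=1$, so that full diversity gives $\mathrm{OPT}\le1$. At $t=(1-2\varepsilon)\lambda$, each task with $m_j\le1+\varepsilon$ has $Z_j\le\lambda N^{1-\varepsilon}$. By (1) and Lemma 2, $\mathbb E[T]>t/(1+\varepsilon)$.

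For $\mathrm{Pareto}$, we may assume $k\le\lambda/(10\ln\lambda)$. Take $\sigma=1$, $\alpha=2$ and $t=\lambda^2$. At least $N/2$ tasks have $m_j\le2$. Each of them has at most $2k$ hosts, and each host has $h_i\le4\ln\lambda$. Hence $Z_j\le\lambda N^{4/5}$ for these tasks. Lemma 2 with $\varepsilon=1$ gives $\mathbb E[T]>\lambda^2/2$, while $\mathrm{OPT}=O(\lambda)$ by (11). The loss is then $\Omega(\lambda)$, which exceeds the claimed bound. ∎
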